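\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathcal{R}}

\title{Unknown Repeated Games with Composite Anonymous Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who sees only its own losses can secure the value of an unknown $K$-action zero-sum game against any opponent, up to a total error $\tilde{\mathcal O}(\sqrt{KT})$ in $T$ rounds. We determine what becomes of this guarantee when each loss is spread adversarially over $d$ consecutive rounds and the player sees only the total arriving in each round. Wan, Sun and Zhang showed that pseudo-regret is linear in this model, which closes the usual route to the value. We prove that the value can still be secured, even against opponents with unbounded memory, but at a rate that deteriorates with the number of actions. For all fixed $K\ge2$ and $d\ge2$, the minimax regret with respect to the value is $\tilde\Theta(T^{(K+1)/(K+3)})$. We also find the tight dependence on $d$. For all $K$ and $d$, we determine up to a polynomial the number of rounds needed to reach accuracy $\epsilon$. In particular, a delay of one round raises the time needed to reach inverse-polynomial accuracy in a noiseless $K\times K$ game from polynomial to exponential in $K$.
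\end{abstract}

\section{Introduction}

One of the original purposes of the adversarial bandit problem was to play a repeated game that one does not know. A learner picks a row $a_t\in[K]$ of a loss matrix $A$, an opponent picks a column, and the learner sees only its own loss $l_t(a_t)$. A learner who knew $A$ could keep its average loss at the value $v(A)$. The cost of not knowing $A$ is the \emph{Nash regret}
\[
R_T^{Nash}=\sum_{t=1}^T l_t(a_t)-T\,v(A).
\]
Ba\~nos \cite{banos} and Megiddo \cite{megiddo} showed that it can be made sublinear. Auer et al.\ \cite{auer} obtained $\tilde{\mathcal O}(\sqrt{KT})$, whatever the number of columns and however the opponent reacts to past play.

These results assume that each loss is seen on its own. Often the effect of a decision is spread over time, and only totals such as daily revenue are recorded. Pike-Burke et al.\ \cite{pike} studied this difficulty for stochastic bandits. Cesa-Bianchi et al.\ \cite{cgm} introduced the adversarial model of \emph{composite anonymous feedback}, where a loss is spread over $d$ rounds, and proved regret $\tilde{\mathcal O}(\sqrt{dKT})$ against an oblivious adversary. Wang et al.\ \cite{wwh} let the spreading depend on the learner's actions. Wan, Sun and Zhang \cite{wsz}, motivated by repeated games, let the losses depend on them too. They showed that pseudo-regret is then $\Omega(T)$ already for $K=d=2$. For constant delay and losses of constant memory, they showed that the optimal policy regret is $\tilde\Theta(K^{1/3}T^{2/3})$.

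Neither result says whether the learner can defend itself in a game. Linear pseudo-regret is compatible with achieving the value, and small policy regret is compatible with missing it badly. In matching pennies, an opponent who best-responds to the learner's previous action has memory one and beats every constant action in all rounds but the first. A learner who always loses therefore has policy regret at most $1$. So can the value of an unknown game be secured under composite anonymous feedback, and how quickly?

\paragraph{Contribution.} We answer both questions in the model of \cite{wsz}, with no bound on the adversary's memory. For $K\ge2$ and $2\le d\le T$ define
\begin{equation}\label{eq:phi}
\Phi=\begin{cases}
d^{\frac{K-1}{K+3}}\,T^{\frac{K+1}{K+3}} & \text{if } T\ge d^{K+1},\\[2pt]
d^{\frac1K}\,T^{\frac{K-1}{K}} & \text{if } T< d^{K+1}.
\end{cases}
\end{equation}
For every fixed $K$, the minimax Nash regret is $\Phi$ up to a polylogarithmic factor in $T$ (Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}). With a delay of a single round, the rate $\sqrt T$ thus becomes $T^{3/5}$, $T^{2/3}$, $T^{5/7},\dots$ for $K=2,3,4,\dots$. In the results above for this feedback model, the exponent of $T$ does not depend on $K$. Here it tends to $1$.

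When $K$ is not fixed, the number of rounds needed for average Nash regret $\epsilon$ is
\[
\left[d\binom{K+\lceil\min\{d,K\}/\epsilon\rceil}{K}\right]^{\Theta(1)},
\]
with absolute constants in the exponent (Theorem~\ref{thm:all}). Without delay it is $\tilde{\mathcal O}(K/\epsilon^2)$. Exponential hardness occurs already for noiseless $K\times K$ games with $d=2$ (Theorem~\ref{thm:exp}), so no learner has regret $\mathrm{poly}(K)\,T^{1-\alpha}$ for a fixed $\alpha>0$. To our knowledge, these are the first bounds on Nash regret against a non-oblivious opponent in this model.

\paragraph{More Related Work.} Nash regret without delay has been studied under several assumptions on what the learner observes \cite{olo,mjr,zhang}. In Markov games with a hidden opponent, external regret is exponentially hard, and Nash regret serves as its tractable replacement \cite{tian}; a square-root rate was recently obtained in \cite{liu2}. The empirical version of the benchmark used in our upper bound is taken from \cite{liu1}. Games with delayed feedback are treated in \cite{bistritz,esposito}, where feedback from different rounds is received separately and bounded delays preserve the $\sqrt T$ rate.

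Our algorithm builds on EXP4 \cite{auer} with implicit exploration \cite{kocak,neu}. That overlapping experts can be learned at a cost governed by the sum of their maximal probabilities is due to McMahan and Streeter \cite{ms}; see also \cite{eldowa}. In the lower bounds, using the pending loss as a reservoir that masks the feedback, and counting how often the masking fails, are ideas of \cite{wsz}. We fill the reservoir by betting against the learner, as in game-theoretic probability \cite{sv}. Our way of producing noise inside a deterministic game is an instance of joint mixability \cite{ww}.

\section{Model Setting}

There are $K\ge2$ actions and $T$ rounds. We write $\Delta_K$ for the set of distributions on $[K]$ and $\mathbf 1$ for the all-ones vector. The learner knows $K$, $T$ and the delay bound $d\ge2$.

\paragraph{Adversary setting.} In round $t$ the adversary picks $l_t\in[0,1]^K$ as a function of $a_1,\dots,a_{t-1}$, and the learner picks $a_t$ and incurs $l_t(a_t)$. The adversary may use private coins. By conditioning on them, this makes no difference to any of our bounds.

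\begin{example}[unknown repeated game]
Fix a finite matrix $A$ with $K$ rows and entries in $[0,1]$, unknown to the learner, and require every $l_t$ to be a column of $A$. The value is $v(A)=\min_{x\in\Delta_K}\max_j\sum_a x(a)A(a,j)$.
\end{example}

\paragraph{Delay setting.} The adversary writes $l_t(a_t)=\sum_{s=0}^{d-1}l_t^{(s)}$ with nonnegative components that depend on $a_1,\dots,a_t$. After round $t$ the learner sees only $l_t^o=\sum_{s=0}^{d-1}l_{t-s}^{(s)}$, where terms with $t-s\le0$ vanish. Only the last $d-1$ losses can still be pending, so
\begin{equation}\label{eq:backlog}
0\le l_t^o\le d,\qquad 0\le\sum_{i\le t}\bigl(l_i(a_i)-l_i^o\bigr)\le d-1 .
\end{equation}

\paragraph{Nash regret and empirical Nash regret.} Let $\Reg(K,d,T)$ be the infimum over learners of the supremum of $\E[R_T^{Nash}]$ over games and adversaries. For an arbitrary loss sequence we also define
\[
R_T^{emp}=\sum_{t=1}^T l_t(a_t)-T v_T,\qquad v_T=\min_{x\in\Delta_K}\max_{t\le T}\ip{x}{l_t}.
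\]
In a game we have $v_T\le v(A)$, so $R_T^{Nash}\le R_T^{emp}$. We prove upper bounds for $R_T^{emp}$ and lower bounds for $R_T^{Nash}$, so all our results hold for both.

The adversary that forces linear pseudo-regret in \cite{wsz} merges the feedback of consecutive pairs of rounds. This does little harm to Nash regret, since EXP3 run on the $K^2$ pairs of actions achieves $\tilde{\mathcal O}(K\sqrt T)$. An adaptive split does far more.

\begin{theorem}\label{thm:exp}
Let $d=2$, $K\ge3$ and $T\le 2^K/(4K)$. For every learner there are a $K\times K$ game and an adversary such that
\[
\E[R_T^{Nash}]\ge \frac{T}{4K^2}-\frac18 .
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor (K-1)/2\rfloor$ and $\epsilon=1/(8k^2)$, and let $U$ be a uniformly random $k$-subset of $[K]$. For $j\in U$ and $\beta\in\{0,1\}$, the matrix has the column
\[
A(a,(j,\beta))=\tfrac34+\epsilon-k\epsilon\,\I[a=j]+\tfrac{\beta}{8}\,\I[a\notin U].
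\]
The remaining one or two columns equal $\frac34\mathbf 1$. All entries lie in $[\frac12,1]$. The uniform distribution on $U$ loses exactly $\frac34$ against each column, so $v(A)=\frac34$.

Let $\tau$ be the first $t$ such that $\{a_s,\dots,a_t\}=U$ for some $s\le t$, and put
\[
\Gamma_t=\sum_{i\le\min\{t,\tau\}}\bigl(l_i(a_i)-\tfrac34-\epsilon\bigr).
\]
The adversary keeps a pointer $j\in U$. In round $t\le\tau$ it plays the column $(j,\I[\Gamma_{t-1}<0])$. If $a_t=j$, which we call a hit, it moves the pointer to the next element of $U$ in cyclic order. After round $\tau$ it plays $\frac34\mathbf 1$.

We claim that $|\Gamma_t|\le\frac18$. Up to time $\tau$, a run of consecutive actions in $U$ contains at most $k$ hits, because $k$ successive hits cover $U$. During such a run, $\Gamma$ does not increase, and it decreases by at most $k\cdot k\epsilon=\frac18$. An action outside $U$ adds $\frac18$ to $\Gamma$ if $\Gamma<0$ and leaves it unchanged otherwise. By induction every run starts with $\Gamma\in[0,\frac18]$, which proves the claim.

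The adversary may therefore set $l_t^{(1)}=\frac14+\Gamma_t$. Then $l_1^o=\frac12+\epsilon$, and $l_t^o=\frac34+\epsilon$ for $2\le t\le\tau$. Once its coins are fixed, the learner follows until time $\tau$ an action sequence that does not depend on $U$. For each $t$ the sets $\{a_s,\dots,a_t\}$ are nested, so at most one of them has size $k$. Since $\binom Kk\ge2^K/(2K)$, we get $\Pp(\tau\le T)\le T/\binom Kk\le\frac12$. Finally $R_T^{Nash}=\epsilon\min\{\tau,T\}+\Gamma_T$ and $\epsilon\ge1/(2K^2)$. The bound holds on average over $U$, hence for some $U$.
\end{proof}

\section{Upper Bound}

A natural attempt is to treat each point of a grid in $\Delta_K$ as an arm and to apply the mini-batch wrapper of \cite{adt,wsz}. For constant $d$, this leads to the rate $T^{(K+1)/(K+2)}$. We reach the optimal rate with three changes.

First, an episode of $L$ rounds played from one mixed strategy is used to evaluate all the others, by importance weighting on the string of actions. There are effectively only $L^{(K-1)/2}$ different strategies at this length, however fine the grid. Second, the feedback of an episode is centered at a target level and clipped to a range of about $d+\sqrt L$, and an episode that goes badly is stopped early. Third, since the right target is the unknown value, a wrapper approaches it from below.

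Fix integers $L,n\ge1$ and $\delta\in(0,1)$, and let $X=\{x\in\Delta_K: nx\in\mathbb Z^K\}$. For a string $\alpha$ of actions put $P_x(\alpha)=\prod_i x(\alpha_i)$ and $\bar P(\alpha)=\max_{x\in X}P_x(\alpha)$. The quantity
\[
S=\sum_{\alpha\in[K]^L}\bar P(\alpha)\ \ge 1
\]
is the Shtarkov sum of universal coding \cite{shtarkov}. Set
\begin{gather*}
\Lambda=\ln\frac{2|X|T}{\delta},\qquad H=4d+\sqrt{2L\ln L},\qquad \gamma=\min\Bigl\{\frac1{12S},\sqrt{\frac{\Lambda L}{ST}}\Bigr\},\\
B=28H\sqrt{\Lambda ST/L}+192H\Lambda S .
\end{gather*}
Within a run of Algorithm~\ref{alg:hold}, rounds are numbered from the start of that run.

\begin{algorithm}[ht]
\caption{Holding a target}\label{alg:hold}
\begin{algorithmic}[1]
\Require targets $\theta_1,\theta_2,\ldots\in[0,1]$
\State let $p_1$ be uniform on $X$
\For{episodes $j=1,2,\dots$}
\State draw $x_j\sim p_j$
\State play i.i.d.\ actions from $x_j$ until $L$ rounds have passed or the sum $Z_j$ of $l_t^o-\theta_t$ over this episode is at least $H$; let $\alpha_j$ be the string played
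\State $Y_j\gets\max\{-H,\min\{H,Z_j\}\}$ and $y_j\gets\frac12+\frac{Y_j}{2H}$
\State $\hat y_j(x)\gets\dfrac{y_jP_x(\alpha_j)}{Q_j(\alpha_j)+\gamma\bar P(\alpha_j)}$ for all $x\in X$, where $Q_j=\sum_{x}p_j(x)P_x$
\State $p_{j+1}(x)\propto p_j(x)\exp(-\gamma\hat y_j(x))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Value-search wrapper}\label{alg:wrap}
\begin{algorithmic}[1]
\State $\lambda\gets0$
\While{rounds remain}
\State start a new phase: run a fresh copy of Algorithm~\ref{alg:hold} with $\theta_i=\min\{1,\lambda+B/i\}$
\State end the phase after its first round $i$ with $\sum_{t\le i}(l_t^o-\theta_t)>8di/L+B$
\State $\lambda\gets\theta_i$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Against every adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:wrap} satisfies
\[
R_T^{emp}\le\Bigl(\frac{8d}{L}+\frac Kn\Bigr)T+(3+\ln T)^3B+d .
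\]
\end{theorem}

We first analyze one phase. Call $x\in X$ \emph{safe through round $i$} if $\ip{x}{l_t}\le\theta_t$ for all $t\le i$.

\begin{lemma}\label{lem:hold}
Start Algorithm~\ref{alg:hold} after any history, with targets fixed at the start. With probability at least $1-\delta/T$, every $i\le T$ through which some $x\in X$ is safe satisfies
\begin{equation}\label{eq:hold}
\sum_{t\le i}(l_t^o-\theta_t)\le \frac{8di}{L}+B .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in X$ and the adversary's coins. Change the adversary so that all new losses are zero from the first round in which $\ip{x}{l_t}>\theta_t$, and also after the game has ended. This is legitimate because $l_t$ is chosen before $a_t$. It does not affect the rounds through which $x$ was safe, and it makes $x$ safe forever. By a union bound over $X$, it suffices to prove that against this adversary \eqref{eq:hold} holds for all $i\le T$ with probability at least $1-2e^{-\Lambda}$.

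\emph{One episode.} Condition on the history before episode $j$, and write $\E_j$ for the conditional expectation. The feedback in the episode is a function of the actions played in it. Hence the strings at which the episode stops form a set $\mathcal L$ that contains exactly one prefix of each string in $[K]^L$. Each $P_{x'}$ is a distribution on $\mathcal L$, the string $\alpha_j$ has law $Q_j$, and $Z_j,Y_j,y_j$ are functions $Z,Y,y$ of $\alpha_j$. Moreover $P_{x'}(\alpha)$ is the sum of $P_{x'}$ over the extensions of $\alpha$ to length $L$, so
\begin{equation}\label{eq:leaves}
\sum_{\alpha\in\mathcal L}\bar P(\alpha)\le S .
\end{equation}

Suppose the episode is played from $x$, and let $W$ be the sum of $l_t(a_t)-\ip{x}{l_t}$ over its rounds. This is a martingale with increments in $[-1,1]$, stopped by time $L$. So $W$ has mean zero, and Azuma's inequality gives $P_x(W\le-H)\le e^{-H^2/(2L)}\le1/L$. By \eqref{eq:backlog} and safety, $Z\le W+d-1$. Therefore
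\[
Y\le d-1+\max\{W,-H\}\le d-1+W+L\,\I[W\le-H].
\]
The mean of $Y$ under $P_x$ is thus at most $d$, that is,
\begin{equation}\label{eq:mean}
\sum_{\alpha\in\mathcal L}P_x(\alpha)y(\alpha)\le\frac12+\frac{d}{2H}.
\end{equation}

\emph{Exponential weights.} Let $\rho_j=\bar P(\alpha_j)/(Q_j(\alpha_j)+\gamma\bar P(\alpha_j))$. Since $y_j\in[0,1]$ and $0\le\hat y_j\le\rho_j$,
\[
\ip{p_j}{\hat y_j}=y_j(1-\gamma\rho_j)\ge y_j-\gamma\rho_j,\qquad \ip{p_j}{\hat y_j^2}\le\rho_j .
\]
For nonnegative losses, exponential weights satisfies
\[
\sum_{j\le J}\ip{p_j}{\hat y_j}\le\sum_{j\le J}\hat y_j(x)+\frac{\ln|X|}{\gamma}+\frac\gamma2\sum_{j\le J}\ip{p_j}{\hat y_j^2}
\]
for every $J$. Hence
\begin{equation}\label{eq:hedge}
\sum_{j\le J}y_j\le\sum_{j\le J}\hat y_j(x)+\frac\Lambda\gamma+\frac{3\gamma}2\sum_{j\le J}\rho_j .
\end{equation}

With $z=\gamma y_jP_x(\alpha_j)/Q_j(\alpha_j)$ we have $\gamma\hat y_j(x)\le z/(1+z)\le\ln(1+z)$. So \eqref{eq:mean} gives $\E_j e^{\gamma\hat y_j(x)}\le e^{\gamma(1/2+d/(2H))}$. The same argument with $z=\gamma\bar P(\alpha_j)/Q_j(\alpha_j)$ and \eqref{eq:leaves} gives $\E_je^{\gamma\rho_j}\le e^{\gamma S}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\Lambda}$ we have, for all $J$,
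\[
\sum_{j\le J}\hat y_j(x)\le J\Bigl(\frac12+\frac d{2H}\Bigr)+\frac\Lambda\gamma,\qquad \sum_{j\le J}\rho_j\le JS+\frac\Lambda\gamma .
\]
Substitute these in \eqref{eq:hedge}, use $\frac32\Lambda\le\Lambda/\gamma$, and multiply by $2H$:
\begin{equation}\label{eq:Y}
\sum_{j\le J}Y_j\le(d+3\gamma SH)J+\frac{6H\Lambda}{\gamma}.
\end{equation}

\emph{Counting episodes.} Let $J$ episodes be complete after round $i$. Of these, $J_0\le i/L$ have length $L$, and the other $J_1$ have $Y_j=H$. Both $d$ and $3\gamma SH$ are at most $H/4$, so \eqref{eq:Y} implies
\[
H(J_1-J_0)\le\tfrac H2(J_0+J_1)+6H\Lambda/\gamma .
\]
Thus $J\le4i/L+12\Lambda/\gamma$. The stopping rule and \eqref{eq:backlog} give $Z_j\le Y_j+d$, and an unfinished episode contributes less than $H\le H\Lambda/\gamma$. The left side of \eqref{eq:hold} is therefore at most
\[
(2d+3\gamma SH)\Bigl(\frac{4i}L+\frac{12\Lambda}\gamma\Bigr)+\frac{7H\Lambda}\gamma
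\le\frac{8di}L+\frac{12\gamma SHT}{L}+\frac{16H\Lambda}{\gamma}\le\frac{8di}L+B .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $T$ phases, so with probability at least $1-\delta$ the conclusion of Lemma~\ref{lem:hold} holds in all of them. Assume this. Put $\kappa=3+\ln T$ and $\bar v=\min_{x\in X}\max_{t\le T}\ip{x}{l_t}$, where the maximum runs over the whole game. Every point of $\Delta_K$ is within $\ell_1$ distance $K/n$ of $X$, so $\bar v\le v_T+K/n$.

If the wrapper ends a phase at its round $i$, then no $x\in X$ is safe through $i$. The targets are nonincreasing, so $\theta_i<\bar v\le1$, and in particular $\theta_i=\lambda+B/i$. Hence the gap $g=\bar v-\lambda$ stays in $[0,1]$. Such a phase starts with $g>B/i\ge1/T$ and decreases $g$ by $B/i$.

Consider any phase, including the last, with length $i$ and initial gap $g$. By the stopping rule and $d\le B$, its \emph{excess} satisfies
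\[
\sum_{t\le i}\Bigl(l_t^o-\bar v-\frac{8d}L\Bigr)\le B+d+\sum_{t\le i}\Bigl(\frac Bt-g\Bigr)\le\kappa B-ig .
\]
If a phase ended by the wrapper has positive excess, then $B/i>g/\kappa$, so it multiplies the gap by at most $1-1/\kappa$. Since each such phase starts with a gap above $1/T$, there are at most $1+\kappa\ln T$ of them. Adding the last phase, the total excess is at most $(2+\kappa\ln T)\kappa B\le\kappa^3B$. By \eqref{eq:backlog}, the total loss exceeds the total feedback by less than $d$.
\end{proof}

To tune the algorithm we use standard estimates of $S$, proved in the Appendix.

\begin{lemma}\label{lem:S}
$S\le\binom{\min\{L,n\}+K-1}{K-1}$ and $S\le eK^{3/2}(2\sqrt{L+1})^{K-1}$.
\end{lemma}

In both cases of \eqref{eq:phi}, the number $\epsilon=\Phi/T\in(0,1]$ satisfies
\begin{equation}\label{eq:eps}
T=\max\{d/\epsilon,\epsilon^{-2}\}\cdot\min\{d/\epsilon,\epsilon^{-2}\}^{(K-1)/2},
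\end{equation}
and the first case is the one in which $\epsilon\le1/d$.

\begin{corollary}\label{cor:upper}
For $2\le d\le T$, take $\epsilon=\Phi/T$, $L=\lceil d/\epsilon\rceil$, $n=\lceil K/\epsilon\rceil$ and $\delta=1/T$. Then Algorithm~\ref{alg:wrap} has $\E[R_T^{emp}]\le C_K\,\Phi\,(\ln T)^{9/2}$, where $C_K$ depends only on $K$.
\end{corollary}

\begin{proof}
We hide constants that depend on $K$. Lemma~\ref{lem:S} and \eqref{eq:eps} give $S=\mathcal O(T\min\{\epsilon/d,\epsilon^2\})$, and hence also $S=\mathcal O(T\sqrt{\epsilon^3/d})$. So each of $d\sqrt{ST/L}$, $\sqrt{ST}$, $dS$ and $\sqrt L\,S$ is $\mathcal O(\epsilon T)$. By \eqref{eq:eps} we have $d/\epsilon\le T$, so $\Lambda$ and $\ln L$ are $\mathcal O(\ln T)$. Thus $B=\mathcal O(\Phi(\ln T)^{3/2})$. The other terms in Theorem~\ref{thm:upper} are $\mathcal O(\Phi)$, and the failure event adds at most $1$ to the expectation.
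\end{proof}

\section{Lower Bound}

We now show that Corollary~\ref{cor:upper} has the right dependence on both $T$ and $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\Reg(K,d,T)\ge c\,\Phi/K$ for all $K\ge2$ and $2\le d\le T$.
\end{theorem}

The same construction handles growing $K$. Let $N(K,d,\epsilon)$ be the least $T_0$ such that $\Reg(K,d,T)\le\epsilon T$ for all $T\ge T_0$.

\begin{theorem}\label{thm:all}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $K,d\ge2$ and $0<\epsilon\le\epsilon_0$,
\[
\Psi^{c}\le N(K,d,\epsilon)\le\Psi^{C},\qquad\text{where }\ \Psi=d\binom{K+D}{K},\quad D=\Bigl\lceil\frac{\min\{d,K\}}{\epsilon}\Bigr\rceil .
\]
\end{theorem}

For $d=2$ this gives $N=K^{\Theta(1/\epsilon)}$ when $K\ge\epsilon^{-2}$, $N=2^{\Theta(K)}$ when $\epsilon=1/K$, and $N=\epsilon^{-\Theta(K)}$ when $\epsilon\le K^{-2}$.

The idea is as follows. The adversary hides a mixed strategy $x$. Any bet on the learner's next action that is fair under $x$ can be made into a column, without raising the value above $\frac34$. If the learner's play during an epoch does not resemble a sample from $x$, a good betting rule earns an amount $h$ of order $d$, and it is never more than $h$ in debt along the way. Fluctuations of this size fit into the pending loss. The feedback can therefore be smoothed into a signal that does not depend on $x$, and the learner receives no hint of the direction in which to move. An epoch that does resemble $x$ shifts the feedback only by about $h/L$ per round, and noise makes this shift slow to detect.

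\subsection{Information Theoretic Tools}

Let $\mu$ be the law of $Y/128$, where $Y$ has density $f(y)=\frac{15}{16}(1-y^2)^2$ on $[-1,1]$. It has mean zero.

\begin{lemma}\label{lem:shift}
The total variation distance between $k$ independent samples from $\mu$, and $k$ such samples each shifted by $\Delta$, is at most $128|\Delta|\sqrt{5k/2}$.
\end{lemma}

\begin{proof}
The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over products and is at least the squared total variation distance. The function $\sqrt f$ is Lipschitz on $\mathbb R$ and $\int((\sqrt f)')^2=\frac52$. By Cauchy--Schwarz, $\int(\sqrt{f(y-z)}-\sqrt{f(y)})^2dy\le\frac52z^2$. Take $z=128\Delta$.
\end{proof}

Our games are deterministic, so the adversary has to produce the noise from fair bets. It can do so in two rounds, in a way that reveals nothing about $x$.

\begin{lemma}\label{lem:noise}
Let $x\in\Delta_K$ with $\max_ax(a)\le\frac23$. There is a random function $\xi:[K]^2\to[-\frac1{128},\frac1{128}]$ such that $\xi(a,a')$ has law $\mu$ for each fixed $(a,a')$, and $\sum_{a,a'}x(a)x(a')\xi(a,a')=0$ always.
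\end{lemma}

\begin{proof}
There is a set $I\subseteq[K]$ with $p=x(I)\in[\frac13,\frac23]$: take one action of mass at least $\frac13$ if there is one, and otherwise add actions until the mass reaches $\frac13$. The numbers $\pi_0=(1-p)^2$, $\pi_1=2p(1-p)$ and $\pi_2=p^2$ sum to $1$ and are at most $\frac12$. They are thus the sides of a possibly degenerate triangle, so there are unit vectors $\omega_0,\omega_1,\omega_2\in\mathbb R^2$ with $\sum_k\pi_k\omega_k=0$.

Let $V$ have density proportional to $(1-\|z\|_2^2)^{3/2}$ on the unit disc. Its projection on any unit vector has density $f$. Put $\xi(a,a')=\ip{V}{\omega_k}/128$ with $k=\I[a\in I]+\I[a'\in I]$.
\end{proof}

\subsection{Construction of Loss Sequence}\label{sec:loss}

\begin{definition}[betting system]
Let $L\ge2$ be even and $0<h\le L/128$. An \emph{$(L,h,M)$-betting system} consists of a finite nonempty set $\mathcal X$ of distributions on $[K]$ with all entries at most $\frac23$, and a betting rule for each $x\in\mathcal X$. For $t\le L$, the rule maps $a_1,\dots,a_{t-1}$ to a bet $u_t\in\mathbb R^K$. Its capital is $G_t=\sum_{i\le t}u_i(a_i)$. For every sequence in $[K]^L$ we require:
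\begin{enumerate}
\item[(i)] $\ip{x}{u_t}=0$, $\|u_t\|_\infty\le\frac1{32}$ and $G_t\ge-h$ for all $x\in\mathcal X$ and all $t\le L$;
\item[(ii)] the fraction of $x\in\mathcal X$ with $G_L<h$ is at most $1/M$.
\end{enumerate}
\end{definition}

We need two systems. The first bets on the learner's action frequencies.

\begin{lemma}\label{lem:freq}
For all such $L$ and $h$, there is a betting system with $M=(33r)^{-(K-1)}$, where $r=\max\{128h/L,\sqrt{8K/L}\}$.
\end{lemma}

\begin{proof}
Given $x$, let $z_t=e_{a_t}-x$, where $e_a$ is a standard basis vector. Let $\varphi_1=0$, and let $\varphi_{t+1}$ be the Euclidean projection of $\varphi_t+\eta z_t$ on $[-1,1]^K$, with $\eta=\sqrt{K/(2L)}$. Since $\|z_t\|_2^2\le2$, the online gradient bound \cite{zinkevich} gives, for all $t\le L$ and $\varphi\in[-1,1]^K$,
\[
\sum_{i\le t}\ip{\varphi-\varphi_i}{z_i}\le\frac{\|\varphi\|_2^2}{2\eta}+\frac\eta2\sum_{i\le t}\|z_i\|_2^2\le\sqrt{2KL}.
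\]
Bet $u_t(a)=\sigma\ip{\varphi_t}{e_a-x}$ with $\sigma=\min\{\frac1{64},h/\sqrt{2KL}\}$. Maximizing over $\varphi$ gives $G_t\ge\sigma\|\sum_{i\le t}z_i\|_1-h$, and (i) follows. If $G_L<h$, the empirical distribution of the sequence is at $\ell_1$ distance less than $2h/(\sigma L)=r$ from $x$. This can hold for at most one point of a set with pairwise distances at least $2r$.

It remains to find such a set of size at least $M$. Write $k=K-1$ and take a maximal subset of the cube $[\frac1{3k},\frac2{3k}]^k$ with pairwise $\ell_1$ distances at least $2r$. The $\ell_1$ balls of radius $2r$ around its points cover the cube, and each has volume $(4r)^k/k!\le(4er/k)^k$. So the set has at least $(12er)^{-k}\ge M$ points. Complete each point to a distribution by a last coordinate, which lies in $[\frac13,\frac23]$.
\end{proof}

The second system is for epochs shorter than $K$. It bets that the learner will not find many distinct elements of a hidden set.

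\begin{lemma}\label{lem:subset}
If in addition $2L\le K$, there is a betting system with $M=(K/(8L))^{L/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ consist of the uniform distributions on the sets $U\subseteq[K]$ of size $2L$. Put $F_t=U\setminus\{a_1,\dots,a_{t-1}\}$ and $\sigma=4h/L\le\frac1{32}$, and bet
\[
u_t(a)=\sigma\Bigl(\I[a\notin F_t]-\frac{2L-|F_t|}{2L}\Bigr).
\]
This bet is fair under $x$. Call round $t$ a discovery if $a_t\in F_t$. Only discoveries lose capital, and the $j$-th one loses $\sigma(j-1)/(2L)$. So $G_t\ge-\sigma L/4=-h$.

If there are $k\le L/2$ discoveries, then $G_L\ge\sigma(L-k-k/2)\ge h$. Otherwise $U$ contains $L/2$ of the at most $L$ distinct actions in the sequence. For a uniformly random $U$, this has probability at most $2^L(2L/K)^{L/2}=1/M$.
\end{proof}

Now fix a betting system with $h\le d/48$ and a point $x\in\mathcal X$. Divide time into $J=\lfloor T/(2L)\rfloor$ epochs of $2L$ rounds. In any rounds left over, the loss vector is $\frac34\mathbf 1$. Within an epoch, the loss is built from a bet $u_t$ and a noise vector $w_t$.

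\emph{Bets.} In the first half of the epoch, run the rule of $x$ from its beginning, but bet $0$ once the capital has reached $h$. Let $G\in[-h,h+\frac1{32}]$ be the final capital. If $G\ge h$, the epoch is \emph{won} and we set $\zeta=1$. Otherwise it is \emph{lost} and $\zeta=-1$. In the second half, return the surplus to the learner by using
\[
u_t=-\frac{G-\zeta h}{L}\,\mathbf 1 .
\]
The entries of this vector lie in $[-\frac1{64},0]$. Over the whole epoch, the terms $u_t(a_t)$ sum to $\zeta h$.

\emph{Noise.} For each pair of rounds $(t-1,t)$ with $t$ even, draw a fresh $\xi$ from Lemma~\ref{lem:noise} and set
\[
w_{t-1}(a)=\sum_{a'}x(a')\xi(a,a'),\qquad w_t(a')=\xi(a_{t-1},a')-w_{t-1}(a_{t-1}).
\]
Both vectors have mean zero under $x$. The noise incurred in the two rounds adds up to $\xi_t:=\xi(a_{t-1},a_t)$.

\emph{Losses.} Let $l_t$ be $\frac34\mathbf 1+u_t+w_t$, rounded down entrywise to a dyadic grid of mesh at most $\min\{\frac1{128},\frac h8\}/T$. Then $l_t\in[\frac12,1]^K$ and $\ip{x}{l_t}\le\frac34$. Let $A^x$ be the finite matrix whose columns are all grid vectors with these two properties. Every $l_t$ is a column of $A^x$, and $v(A^x)\le\frac34$.

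\subsection{Construction of Delay Adversary}

The adversary must split each loss at the time it is incurred. The next lemma shows that it can nevertheless hide any sequence of small terms whose partial sums stay below a constant multiple of $d$.

\begin{lemma}\label{lem:mask}
Let $b=\lfloor d/2\rfloor$ and suppose that all losses are at least $\frac12$. Let $g_t$ be determined by $a_1,\dots,a_t$ and the adversary's coins, with $|g_t|\le\frac18$ and $|\sum_{i\le t}g_i|\le b/8$ for all $t$. Then the losses can be split so that
\[
l_t^o=l_t(a_t)-g_t-\tfrac14\I[t\le b].
\]
\end{lemma}

\begin{proof}
Divide time into blocks of $b$ rounds and put $\Gamma_k=\sum_{i\le kb}g_i$ for $k\ge0$. In a round $t$ of block $k+1$, withhold
\[
q_t=\tfrac14+\Gamma_k/b+g_t\in[0,\tfrac12].
\]
Reveal $l_t(a_t)-q_t$ at once, and spread $q_t$ evenly over block $k+2$. All delays are at most $2b-1\le d-1$. The total withheld in block $k+1$ is $b/4+\Gamma_{k+1}$. So for $k\ge1$ each round of block $k+1$ receives $\frac14+\Gamma_k/b$ from the past, and for $k=0$ it receives nothing.
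\end{proof}

We want the learner to see the following signal during the epochs, and $o_t=\frac34$ afterwards:
\begin{equation}\label{eq:signal}
o_t=\begin{cases}
\frac34 & t\text{ odd},\\
\frac34+\xi_t & t\text{ even, in the first half of an epoch},\\
\frac34+\xi_t+2\zeta h/L & t\text{ even, in the second half of an epoch}.
\end{cases}
\end{equation}
We check that $g_t=l_t(a_t)-o_t$ satisfies Lemma~\ref{lem:mask}. Its partial sums have three parts.
\begin{itemize}
\item The rounding errors contribute at most $\frac1{128}$ in absolute value.
\item The noise contributes $0$ after an even round, and $w_t(a_t)\in[-\frac1{128},\frac1{128}]$ after an odd round.
\item The bets, minus the shifts $2\zeta h/L$, contribute $0$ at the end of each epoch. During a first half they contribute the current capital. After $i$ rounds of a second half they contribute $(1-i/L)G+\I[i\text{ odd}]\,\zeta h/L$. The absolute value is always at most $h+\frac1{32}+\frac1{128}$.
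\end{itemize}
Since $h\le d/48\le b/16$, the partial sums are bounded by $h+\frac7{128}\le b/8$. Also $|g_t|\le\frac1{128}+\frac1{128}+\frac1{32}+\frac1{64}\le\frac18$. The learner therefore observes exactly \eqref{eq:signal}, apart from a known offset in the first $b$ rounds, which we ignore from now on.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:main}
Suppose that there is an $(L,h,M)$-betting system with $h\le d/48$ and $M\ge64$, and that
\[
2L\le T\le10^{-8}M\max\{L,L^2/h^2\}.
\]
Then $\Reg(K,d,T)\ge hT/(32L)$.
\end{lemma}

\begin{proof}
Fix a learner, and let $\Pp^x$ be the law of its interaction with the adversary built for $x$. The feedback in odd rounds is deterministic, so both actions of a pair are independent of the function $\xi$ drawn for that pair. By Lemma~\ref{lem:noise}, the variables $\xi_t$ are therefore i.i.d.\ with law $\mu$ and independent of the learner's coins.

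Let $\Pp^0$ be the law obtained by feeding the learner the signal \eqref{eq:signal} with i.i.d.\ $\xi_t\sim\mu$ and with $\zeta=1$ in every epoch. This law does not depend on $x$. Let $N_x$ be the number of epochs that the rule of $x$ loses on the learner's action sequence. By property (ii), the average of $N_x$ over $\mathcal X$ is at most $J/M$ on every sequence. So we can fix $x$ with $\E^0[N_x]\le J/M$. For $m=\lfloor8J/M\rfloor$, Markov's inequality gives $\Pp^0(N_x>m)\le\frac18$.

To compare the two laws, generate in advance a list of $mL/2$ independent values. Use them, in order, as the even-round feedback in the second halves of the first $m$ lost epochs. The values are samples of $\mu$ shifted by $\frac34-2h/L$ under $\Pp^x$, and by $\frac34+2h/L$ under $\Pp^0$. Until the end of the first half of the $(m+1)$-th lost epoch, all other feedback is generated in the same way under both laws. Hence the event $\{N_x>m\}$ is the same function of the list and of independent randomness common to both. Since $m\le4T/(LM)$, Lemma~\ref{lem:shift} gives
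\[
\bigl|\Pp^x(N_x>m)-\Pp^0(N_x>m)\bigr|\le128h\sqrt{\frac{20m}{L}}\le128\sqrt{\frac{80\,Th^2}{ML^2}} .
\]
If $T\le10^{-8}ML^2/h^2$, this is at most $\frac18$. If $T\le10^{-8}ML$, then $m=0$ and the difference is zero. In both cases $\Pp^x(N_x>m)\le\frac14$, so $\E^x[N_x]\le m+J/4\le3J/8$.

In the game $A^x$, the bets total $h(J-2N_x)$, the noise has mean zero, and the rounding removes at most $h/8$. As $J\ge\max\{1,T/(4L)\}$,
\[
\E^x[R_T^{Nash}]\ge\frac{hJ}4-\frac h8\ge\frac{hJ}8\ge\frac{hT}{32L}.\qedhere
\]
\end{proof}

We also need the elementary bound
\begin{equation}\label{eq:trivial}
\Reg(K,d,T)\ge d/2\qquad\text{for }T\ge d .
\end{equation}
To see it, use a single column with a $0$ in a uniformly random row and $1$ elsewhere, and delay every loss by $d-1$ rounds. The first $d$ actions are then independent of that row.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon=\Phi/T$ and $C_0=(66\cdot10^8)^2$. Take $h=d/48$ and $L=2\lceil C_0Kd/\epsilon\rceil\le4C_0Kd/\epsilon$. In Lemma~\ref{lem:freq} we have $r\le2C_0^{-1/2}\max\{\epsilon,\sqrt{\epsilon/d}\}$, so
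\[
M\ge10^8\min\{d/\epsilon,\epsilon^{-2}\}^{(K-1)/2}.
\]
Also $\max\{L,L^2/h^2\}\ge\max\{d/\epsilon,\epsilon^{-2}\}$. By \eqref{eq:eps}, the upper condition on $T$ in Lemma~\ref{lem:main} holds. If $T\ge2L$, that lemma gives $\Reg(K,d,T)\ge\epsilon T/(6144\,C_0K)$. If $T<2L$, then $\Phi=\epsilon T<8C_0Kd$, and \eqref{eq:trivial} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Each of $d$, $K$ and $1/\epsilon$ is at most $\Psi$. All constants in this proof are absolute.

\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with $L=\lceil32d/\epsilon\rceil$, $n=\lceil4K/\epsilon\rceil$ and $\delta=1/T$. The linear term is at most $\epsilon T/2$. Since $\min\{L,n\}\le32D$, Lemma~\ref{lem:S} gives
\[
S\le\prod_{i=1}^K\Bigl(1+\frac{32D}i\Bigr)\le\prod_{i=1}^K\Bigl(1+\frac Di\Bigr)^{32}\le\Psi^{32}.
\]
Both $H$ and $\ln|X|$ are polynomial in $\Psi$. The remaining terms are thus at most $\Psi^{\mathcal O(1)}\sqrt T(3+\ln T)^4$, which is at most $\epsilon T/2$ once $T$ exceeds a suitable power of $\Psi$.

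\emph{Lower bound.} By \eqref{eq:trivial} we have $N>d$, so it suffices to show that $\ln N=\Omega(\ln\binom{K+D}K)$. Let $L_0$ be the largest even integer not exceeding $D/2000$. By taking $\epsilon_0$ small, we may assume that $L_0\ge D/4000$ and that $L_0$ exceeds any given constant.

For an even $L\le L_0$ put $h=33\epsilon L$. Then $h\le L/128$ and $h\le\min\{d,K\}/48$. Suppose that there is an $(L,h,M)$-betting system with $M\ge10^{16}$. Lemma~\ref{lem:main} with $T=\lfloor10^{-8}ML\rfloor\ge\sqrt M$ gives $\Reg(K,d,T)>\epsilon T$, so $N\ge\sqrt M$. It remains to find such a system with $\ln M=\Omega(\ln\binom{K+D}K)$. Let $C_1$ be a large constant, chosen before $\epsilon_0$.

If $L_0\ge C_1K$, use Lemma~\ref{lem:freq} with $L=L_0$. Since $h\le K/48$, we have $r=\sqrt{8K/L}$. Then
\[
\ln M=\frac{K-1}2\ln\frac{L}{8712K},\qquad \ln\binom{K+D}K\le K\ln\Bigl(e\Bigl(1+\frac{4000L}K\Bigr)\Bigr),
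\]
and both requirements hold when $C_1$ is large enough.

If $L_0<C_1K$, use Lemma~\ref{lem:subset} with the largest even $L\le\min\{L_0,K/32\}$. Then $L=\Omega(D)$ and $K/(8L)\ge\max\{4,K/D\}$. So $M\ge2^L\ge10^{16}$ for small $\epsilon_0$, and
\[
\ln M=\frac L2\ln\frac K{8L}=\Omega\Bigl(D\ln\Bigl(e\Bigl(1+\frac KD\Bigr)\Bigr)\Bigr)=\Omega\Bigl(\ln\binom{K+D}{K}\Bigr).\qedhere
\]
\end{proof}

The losses of Section~\ref{sec:loss} depend only on the actions in the current epoch. For fixed $d$ and $\epsilon$ and growing $K$, the bound $K^{\Omega(d/\epsilon)}$ therefore uses losses of constant memory $\mathcal O(d/\epsilon)$. Against the same adversaries, the wrapper of \cite{wsz} reaches average policy regret $\epsilon$ within $\tilde{\mathcal O}(K)$ rounds.

\section{Conclusion}

Under non-oblivious composite anonymous feedback, the value of an unknown game remains attainable although sublinear pseudo-regret does not. The cost is a search over mixed strategies, because the opponent can use the pending loss to hide the direction of improvement. We determined this cost up to logarithmic factors for each fixed $K$, and up to a polynomial in general. Two questions remain. Our algorithm needs a bound on $d$, and we do not know the price of adapting to it. Also, the games in Theorem~\ref{thm:lower} have a number of columns that grows with $T$, and we have not determined the exponent for noiseless matrices of a fixed size.

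\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:S}}

\begin{proof}
Bounding the maximum by the sum gives $S\le|X|=\binom{n+K-1}{K-1}$. Next, group the strings by their vector of counts $(k_1,\dots,k_K)$. A single $x\in X$ attains $\bar P$ on a whole group, so each group contributes at most $1$. There are $\binom{L+K-1}{K-1}$ groups, which proves the first bound.

For the second bound, $\prod_ax(a)^{k_a}$ is maximized over $\Delta_K$ at $x(a)=k_a/L$. Stirling's bounds give $L!\le e\sqrt L(L/e)^L$ and $k!\ge\sqrt{k+1}\,(k/e)^k$ for $k\ge0$, with $0^0=1$. So a group contributes at most
\[
\frac{L!}{\prod_ak_a!}\prod_a\Bigl(\frac{k_a}L\Bigr)^{k_a}\le\frac{e\sqrt L}{\prod_a\sqrt{k_a+1}} .
\]
The largest count is at least $L/K$. Summing over its position and over the other $K-1$ counts gives
\[
S\le eK^{3/2}\Bigl(\sum_{k=0}^L\frac1{\sqrt{k+1}}\Bigr)^{K-1}\le eK^{3/2}\bigl(2\sqrt{L+1}\bigr)^{K-1}.\qedhere
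\]
\end{proof}

\end{document}
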